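# A tree criterion for the existence and stability of lexicographic quasiequilibria under regular polyhedral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lexicographic quasivariational inequalities in $\mathbb R^d$ with continuous operators, a compact feasible set, and smoothly moving polyhedral constraints that satisfy a linear independence condition. The leading criteria are fixed and the last criterion is the parameter. We prove that three properties are equivalent: the problem is solvable for every last criterion; its solution map has an upper semicontinuous selection with nonempty compact values; there is a tree of faces of nonzero index that generates exactly the ties left on it by the leading criteria. No monotonicity and no semicontinuity of the tie map are assumed. We also give a necessary and sufficient condition for lower semicontinuity at an isolated solution. Finally, a finite game with at least two players keeps a Nash equilibrium under every duplication of strategies and every lexicographic tie-breaking cost if and only if it has a strict block of pure equilibria.

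**Keywords:** lexicographic quasiequilibrium problem; existence; upper and lower semicontinuity; index; lexicographic game

## 1 Introduction

In a lexicographic version of the equilibrium problem of Blum and Oettli [1], the criteria are ranked, and each is consulted only on the deviations that its predecessors leave tied. The lexicographic cone is not closed. As a result, the usual fixed point and closed graph arguments fail, even for linear data on a square.

Existence was studied by Konnov [2] and by Bianchi, Konnov and Pini [3, 4]. The latter obtained sufficient conditions by passing through a sequential problem. Some condition is needed, since Fishburn [5] showed that a finite game with lexicographic payoffs may have no mixed equilibrium. Further examples appear in [6, 7], and [7] characterizes the equilibria of a given pair-valued bimatrix game.

Continuity and well-posedness were studied by Anh, Duy and Khanh [8, 9] and by Anh *et al.* [10]. Wangkeeree, Bantaojai and Yimmuang [11] allowed the constraints to depend on the decision variable. Their upper semicontinuity theorem assumes that solutions exist and that the *tie map* $Z$, which lists the deviations tied under the first criterion, is lower semicontinuous. Their proof of lower semicontinuity uses points at which the first inequality is strict, so that the later criteria play no part. To our knowledge, the underlying question has remained open: *exactly which leading criteria guarantee solutions, and stable ones, however the remaining ties are broken?*

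We answer this question for finite-dimensional quasivariational inequalities with polyhedral constraints satisfying the compactness and regularity condition (R) below. This class includes problems on all simple polytopes, and hence finite games in mixed strategies and fixed-demand traffic problems in path flows. The answer is combinatorial. A set contains a solution for every continuous last criterion if and only if it contains a *tie tree*, a finite collection of faces joined at vertices without cycles (Theorem 3.2). In that case an upper semicontinuous selection exists automatically, although $Z$ fails to be lower semicontinuous at every junction of the tree. A local form of the criterion characterizes lower semicontinuity at isolated solutions (Theorem 4.2). For finite games in which strategies may be duplicated, the exact condition is the existence of a strict block (Theorem 5.1).

For ordinary fixed points, the equivalence of persistence and nonzero index goes back to O'Neill [12]. Versions for games with duplicated strategies are due to Govindan and Wilson [13] and to Pahl and Pimienta [14]. These results concern closed solution correspondences and small perturbations of real payoffs. They do not give lexicographic solutions, as Fishburn's example shows. Unions of faces closed under ties also occur in evolutionary game theory, as the strict equilibrium sets of Balkenborg and Schlag [15]. Our main topological tool is classical obstruction theory [16]. The device of letting players announce one another's strategies is adapted from [13].

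Section 2 sets up the problem and the indices. Section 3 treats existence and upper semicontinuity, with examples on the role of the hypotheses. Section 4 treats lower semicontinuity, and Section 5 treats games.

## 2 Preliminaries

Write $z\ge_L0$ if $z=0$ or the first nonzero coordinate of $z$ is positive. Let $a_j:\mathbb R^d\to\mathbb R^d$ and $b_j:\mathbb R^d\to\mathbb R$, $j=1,\dots,m$, be $C^\infty$. Put

$$K(x)=\{y:\langle a_j(x),y\rangle\ge b_j(x)\ \forall j\},\qquad h_j(x)=\langle a_j(x),x\rangle-b_j(x),$$

$$E=\{x:x\in K(x)\},\qquad I(x)=\{j:h_j(x)=0\}.$$

We assume the following.

**(R)** $E$ is nonempty and compact. For each $x\in E$, each of the families $\{a_j(x)\}_{j\in I(x)}$ and $\{\nabla h_j(x)\}_{j\in I(x)}$ is linearly independent.

This holds when $K$ is a constant simple polytope described by its facets.

Let $\mathcal C=C(E,\mathbb R^d)$ with the supremum norm. Fix *leading criteria* $F_1,\dots,F_k\in\mathcal C$, where $k\ge1$. For a *last criterion* $G\in\mathcal C$, consider

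$$(\mathrm{LQVI}_G)\quad\begin{cases}\text{find }x\in K(x)\text{ such that, for all }y\in K(x),\\ \bigl(\langle F_1(x),y-x\rangle,\dots,\langle F_k(x),y-x\rangle,\langle G(x),y-x\rangle\bigr)\ge_L0.\end{cases}$$

Denote its solution set by $S(G)$. The solution set of the leading problem is $S_0:=S(0)$. The tie map is

$$Z(x)=\{y\in K(x):\langle F_i(x),y-x\rangle=0,\ i=1,\dots,k\},\qquad x\in S_0.$$

**Remark 2.1** The model of [11] has two constraint maps. If $K_2=K$ and $K_1(x)\subseteq K(x)$, its solution set is $X\cap S(G)$, where $X=\{x:x\in K_1(x)\}$. Theorem 3.2 allows an arbitrary set $X$. The last criterion may also be a bifunction $g$ with $g(x,x)=0$ that is convex and differentiable in $y$, provided $G(x)=\nabla_yg(x,x)$ is continuous. Since $Z(x)$ is convex, the solution set is again $S(G)$.

Call $x$ *critical* for $G$ if $G(x)=\sum_{j\in I(x)}\nu_ja_j(x)$. The *multipliers* $\nu_j$ are then unique, and we set $\nu_j=0$ for $j\notin I(x)$.

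**Lemma 2.2** *A point $x\in E$ lies in $S_0$ if and only if it is critical for every $F_i$ and the multiplier vectors $\mu_j=(\mu_{1j},\dots,\mu_{kj})$ satisfy $\mu_j\ge_L0$. For $x\in S_0$, put $P(x)=\{j\in I(x):\mu_j\neq0\}$. Then:*

(i) *$Z(x)=\{y\in K(x):\langle a_j(x),y-x\rangle=0\ \forall j\in P(x)\}$;*

(ii) *$x\in S(G)$ if and only if $x$ is critical for $G$ with $\nu_j\ge0$ for all $j\notin P(x)$;*

(iii) *$P(x)\subseteq P(x')$ for all $x'\in S_0$ near $x$.*

*Proof* The set $K(x)-x$ generates the cone $\{u:\langle a_j(x),u\rangle\ge0,\ j\in I(x)\}$. The lexicographic cone is pointed, so at a solution each $F_i(x)$ annihilates the lineality space of this cone. Hence $x$ is critical for each $F_i$. At such a point,

$$(\langle F_i(x),u\rangle)_{i\le k}=\sum_{j\in I(x)}\langle a_j(x),u\rangle\mu_j,$$

and by (R) the coefficients are arbitrary nonnegative numbers. This gives the first assertion and (i). Appending $G$ gives (ii). For (iii), note that $I(x')\subseteq I(x)$ near $x$, and that by (R) the multipliers at $x'$ tend to those at $x$. □

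A *face* is a connected component $\Phi$ of a set $\{x\in E:h_j(x)=0\ \forall j\in J\}$. By (R), it is a compact manifold with corners of dimension $d-|J|$, and it determines $J=:J_\Phi$. Its interior is $\Phi^\circ=\{x\in\Phi:I(x)=J_\Phi\}$, and its boundary is a union of smaller faces. There are finitely many faces, and their interiors partition $E$. Faces of dimension zero are *vertices*.

For $x\in\Phi$, put

$$V_\Phi(x)=\{a_j(x):j\in J_\Phi\}^\perp,$$

$$N_\Phi(x)=\operatorname{span}\{a_j(x):j\in J_\Phi\}+\operatorname{cone}\{a_j(x):j\in I(x)\}.$$

Then $V_\Phi$ is a vector bundle of rank $\dim\Phi$. Both $\Phi$ and $V_\Phi$ are orientable, because their normal spaces are framed by the $\nabla h_j$ and the $a_j$, respectively. Let $G_\Phi$ be the orthogonal projection of $G$ onto $V_\Phi$. A point of $\Phi^\circ$ is critical exactly when $G_\Phi$ vanishes there.

Call $x\in\Phi$ a *$\Phi$-solution* of $G$ if $G(x)\in N_\Phi(x)$. This is the ordinary quasivariational inequality in which the constraints in $J_\Phi$ are equations. By (R), $N_\Phi$ has closed graph.

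Near $\bar x\in E$, complete $(h_j)_{j\in I(\bar x)}$ to a coordinate system centered at $\bar x$. A *box* is a neighborhood of $\bar x$ in $E$ of the form

$$\Omega=[0,t]^{I(\bar x)}\times[-t,t]^{d-|I(\bar x)|}$$

on which no other constraint is active. Its frontier in $E$ is denoted by $\Gamma$. A *region* of a face $\Phi$ is either $M=\Phi$, in which case we put $\Gamma=\emptyset$, or $M=\Phi\cap\Omega$ for a box centered in $\Phi$. In both cases $M$ is connected and $\partial M=M\cap(\partial\Phi\cup\Gamma)$.

We use the following standard result. See [16, Part III], combined with Lefschetz duality. The case $n=1$ is elementary.

**Proposition 2.3** *Let $W$ be an oriented smooth $n$-manifold with corners, $n\geq1$. Let $s$ be a nowhere zero continuous section over $\partial W$ of an oriented rank $n$ vector bundle on $W$. The only obstruction to a nowhere zero extension lies in $H^n(W,\partial W;\mathbb Z)$. This group vanishes if $W$ has no compact component. If $W$ is compact and connected, the obstruction is the Euler number $e(s)\in\mathbb Z$, the signed number of zeros of a generic extension. It is invariant under homotopy through nowhere zero sections.*

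**Lemma 2.4** *Let $M$ be a region of a face $\Phi$ of positive dimension, and let $Q\subset M\setminus\partial M$ be finite. Let $G:\partial M\cup Q\to\mathbb R^d$ be continuous, with $G_\Phi=0$ on $Q$. Assume that $G_\Phi$ has a zero, or that it has none and $e(G_\Phi|_{\partial M})=0$. Then $G$ extends continuously to $M$ without critical points in $M\setminus(\partial M\cup Q)$.*

*Proof* Let $Y$ be the zero set of $G_\Phi$ and let $W=M\setminus Y$. If $Y\ne\emptyset$, then $W$ has no compact component, since $M$ is connected. In both cases Proposition 2.3 extends $G_\Phi/|G_\Phi|$ to a unit section $s$ over $W$. Extend $|G_\Phi|$ to a continuous function $\rho$ on $M$ that is positive off $Y$. Then $\rho s$, set equal to zero on $Y$, is a continuous extension of $G_\Phi$. Extend the coordinates of $G-G_\Phi$ in the frame $(a_j)_{j\in J_\Phi}$ by Tietze's theorem. □

Call a continuous section $u$ of $V_\Phi$ *inward* if $\langle a_j(x),u(x)\rangle>0$ for all $x$ and all $j\in I(x)\setminus J_\Phi$. If $G$ is continuous on a compact set $Y\subseteq\Phi$ and has no $\Phi$-solution there, then

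$$\text{some inward section }u\text{ on }\Phi\text{ satisfies }\langle G,u\rangle<0\text{ on }Y.\tag{2.1}$$

Indeed, Farkas' lemma and (R) give a suitable vector at each point. The requirements are convex and persist nearby, so a partition of unity applies.

**Lemma 2.5** *Let $M$ be a region of a face $\Phi$ of positive dimension. Let $G,G'$ be continuous on $\partial M$, have no $\Phi$-solution there, and agree on $M\cap\Gamma$. Then $e(G_\Phi|_{\partial M})=e(G'_\Phi|_{\partial M})$.*

*Proof* Take $u,u'$ from (2.1) with $Y=\partial M$. Join $G_\Phi$, $-u$, $-u'$, $G'_\Phi$ in this order by straight homotopies. The first and third have no zeros, since their endpoints have positive inner product. The second has none on $\partial\Phi$, because $u,u'$ are inward. It has none on $\Gamma$, because there both sections have negative inner product with $G$. □

**Definition 2.6** Let $\dim\Phi\ge1$.

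(i) The *index* of $\Phi$ is $\operatorname{ind}\Phi=e(G_\Phi|_{\partial\Phi})$, where $G$ is any continuous map without $\Phi$-solutions on $\partial\Phi$.

(ii) Let $\bar x$ be the only $\Phi$-solution of $\bar G$ in a box $\Omega$ centered at $\bar x$, and let $M=\Phi\cap\Omega$. The *local index* is $\operatorname{ind}(\Phi,\bar G,\bar x)=e(G_\Phi|_{\partial M})$, where $G$ is any continuous map that equals $\bar G$ on $M\cap\Gamma$ and has no $\Phi$-solution on $\partial M$.

For a vertex, both indices are $1$.

By Lemma 2.5, the choice of $G$ does not matter. Orientations affect only the sign. In (i) we may take $G=-u$ with $u$ inward. In (ii) we may take $G=(1-\chi)\bar G-\chi u$. Here $\chi:M\to[0,1]$ is continuous, equals $1$ near $\bar x$ and vanishes on $\Gamma$, and $u$ comes from (2.1) for $\bar G$ on the closure of $\{\chi<1\}$. The zeros of $G_\Phi$ lie in $\{\chi=1\}$. Taking $\chi$ with small support shows that the local index does not depend on the box.

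For constant $K$, the choice $G(x)=x-z$ with $z\in\Phi^\circ$ shows that **every face has index $\pm1$**.

**Lemma 2.7** (i) *If $\operatorname{ind}\Phi\ne0$, every $G\in\mathcal C$ has a $\Phi$-solution.*

(ii) *If $\operatorname{ind}(\Phi,\bar G,\bar x)\neq0$ and $U$ is a neighborhood of $\bar x$, every $G$ close enough to $\bar G$ has a $\Phi$-solution in $U$.*

*Proof* Both claims are trivial for a vertex. Otherwise, a map without $\Phi$-solutions in a region has nowhere zero projection on it, and so has Euler number zero. This proves (i).

For (ii), choose a continuous $\chi:E\to[0,1]$ that vanishes on $\Gamma$ and equals $1$ on an open neighborhood $U'\subseteq U$ of $\bar x$. By the same observation, $\bar G+\chi(G-\bar G)$ has a $\Phi$-solution in $M$. If $\|G-\bar G\|$ is small, it has none in the compact set $M\setminus U'$. On $U'$ it equals $G$. □

## 3 Existence and upper semicontinuity

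In this section we determine all sets that contain a solution for every last criterion.

**Definition 3.1** A *tie tree* is a nonempty collection $\mathcal T$ of faces of nonzero index, none contained in another, with the following properties.

(T1) Every point $x$ of the union $|\mathcal T|$ lies in $S_0$, and
$$P(x)=\bigcap\{J_\Phi:x\in\Phi\in\mathcal T\}.$$

(T2) Every point lying in two or more members is a vertex, called a *junction*. The bipartite graph that joins each member to the junctions it contains is a tree.

For constant $K$, the index condition is automatic, and (T1) says that $Z(x)$ is the smallest face containing all the members through $x$. A tie tree may have just one member.

**Theorem 3.2** *Assume* (R)*, and let $X\subseteq E$ be any set. The following are equivalent:*

(a) *$X\cap S(G)\neq\emptyset$ for every $G\in\mathcal C$;*

(b) *there is an upper semicontinuous map $\Sigma$ on $\mathcal C$, with closed graph and nonempty compact values, such that $\Sigma(G)\subseteq X\cap S(G)$ for every $G$;*

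(c) *$X\supseteq|\mathcal T|$ for some tie tree $\mathcal T$.*

*Proof* Clearly (b) implies (a).

**(c) implies (b).** For a junction $v$ and a member $\Phi\ni v$, put

$$\gamma_\Phi(v,G)=\operatorname{dist}(G(v),N_\Phi(v)).$$

Call $\Phi$ *dominant* for $G$ if $\gamma_\Phi(v,G)\ge\gamma_\Psi(v,G)$ for all junctions $v\in\Phi$ and all members $\Psi\ni v$.

A dominant member exists. If there are $p$ members and $q$ junctions, the graph in (T2) has $p+q-1$ edges. At each junction, mark one edge leading to a member with largest $\gamma$. Only $p-1$ edges remain unmarked, so some member has all its edges marked.

Let $\Sigma(G)$ be the set of all $\Phi$-solutions of $G$, as $\Phi$ runs over the dominant members. It is nonempty by Lemma 2.7. Dominance is a closed condition on $G$, so $\Sigma$ has closed graph. Since $E$ is compact, $\Sigma$ is upper semicontinuous with compact values.

Let $x$ be a $\Phi$-solution with $\Phi$ dominant. If $x$ is not a junction, then $P(x)=J_\Phi$, and $x\in S(G)$ by Lemma 2.2. If $x$ is a junction, then $\gamma_\Phi(x,G)=0$. Dominance gives $\gamma_\Psi(x,G)=0$ for every member $\Psi\ni x$. Hence $\nu_j\ge0$ for all $j$ outside $\bigcap_{\Psi\ni x}J_\Psi=P(x)$, and again $x\in S(G)$.

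**(a) implies (c).** We may assume $X\subseteq S_0$. Suppose that $X$ contains the union of no tie tree. We construct $G$ with finitely many critical points, none of which is a solution in $X$.

*Step 1. Exits.* Call $x\in\Phi$ an *exit* of the face $\Phi$ if $x\notin X$ or $J_\Phi\not\subseteq P(x)$.

Suppose $\dim\Phi\ge1$ and $\Phi$ has finitely many exits. Then $\Phi^\circ\cap X$ is dense in $\Phi$, so Lemma 2.2(iii) gives

$$P(x)\subseteq J_\Phi\quad\text{for all }x\in\Phi\cap S_0.\tag{3.1}$$

Equality holds at every point that is not an exit.

Two distinct faces $\Phi,\Psi$ of this kind meet only in vertices. Otherwise they contain a common face of positive dimension, and hence a point that is an exit of neither. This forces $J_\Phi=J_\Psi$, and so $\Phi=\Psi$.

If they share a vertex $v$, the face through $v$ with index set $J_\Phi\cup J_\Psi$ lies in both. It is therefore $\{v\}$, and

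$$\emptyset\ne I(v)\setminus J_\Psi\subseteq J_\Phi.\tag{3.2}$$

By (3.1), (3.2) and symmetry, $v$ is an exit of both faces.

Call a face of positive dimension *tight* if all its exits are vertices. For each other face $\Phi$ of positive dimension, choose an exit $p_\Phi$ that is not a vertex. These points can be chosen distinct. First treat the faces with finitely many exits, for which distinctness is automatic, and then those with infinitely many. Set

$$G(p_\Phi)=-\sum_{j\in J_\Phi}a_j(p_\Phi).$$

Then $G_\Phi(p_\Phi)=0$, and by Lemma 2.2(ii), $p_\Phi$ is not a solution in $X$.

*Step 2. Tight faces.* Let $\mathcal R$ be the bipartite graph that joins each tight face of nonzero index to its exits. By Step 1, a vertex $v$ that is a node of $\mathcal R$ is adjacent to all the faces in $\mathcal R$ that contain it. Call such a vertex *open* if $v\notin X$ or

$$P(v)\ne\bigcap\{J_\Phi:\Phi\text{ adjacent to }v\}.$$

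A vertex node that is not open has at least two neighbors, since otherwise it would not be an exit. Thus the faces of a component with no open vertex and no cycle would form a tie tree in $X$. Every component therefore has an open vertex or a cycle.

If a component has an open vertex, take a spanning tree rooted there. Otherwise, take an edge $\Phi_0v_0$ on a cycle, and a spanning tree that omits this edge, rooted at the vertex $v_0$. For each face $\Phi$ in $\mathcal R$, let $p_\Phi$ be its parent in the spanning tree. Then

$$\text{each vertex node }v\text{ is open or has a neighbor }\Phi\text{ with }p_\Phi\neq v.\tag{3.3}$$

For a vertex that is not a root, take its parent face. For $v_0$, take $\Phi_0$. We assign no point $p_\Phi$ to tight faces of index zero.

*Step 3. Values at the vertices.* For every vertex $v$ of $E$, put

$$L(v)=I(v)\cap\bigcap_{\Phi:\,p_\Phi=v}J_\Phi,\qquad G(v)=-\sum_{j\in L(v)}a_j(v).$$

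Now $G_\Phi(p_\Phi)=0$ whenever $p_\Phi$ is defined. We check that no vertex $v$ is a solution in $X$.

Suppose first that $v$ lies in a tight face $\Psi$ for which $p_\Psi$ is undefined or differs from $v$. By (3.2), $\emptyset\ne I(v)\setminus J_\Psi\subseteq L(v)$. Therefore

$$v\text{ is not a }\Psi\text{-solution}.\tag{3.4}$$

By (3.1), it is not a solution either.

Now let $v\in X$ be any other vertex. If $v$ lies in a tight face, then it is open by (3.3), and $P(v)\subsetneq L(v)$ by (3.1). If it lies in no tight face, then $L(v)=I(v)$. In that case $P(v)\ne I(v)$, since otherwise $v$ alone would form a tie tree. In both cases $\nu_j=-1$ for some $j\notin P(v)$, so $v$ is not a solution.

*Step 4. Extension.* Call the vertices and the points $p_\Phi$ *marked*. By induction on dimension, we extend $G$ over each face so that only marked points are critical.

Suppose $G$ has been defined on $\partial\Phi$, and let $Q$ be the set of marked points in $\Phi^\circ$. They are critical, so $G_\Phi=0$ on $Q$. If $p_\Phi$ is defined, it is a zero of $G_\Phi$ in $\partial\Phi\cup Q$, and Lemma 2.4 applies.

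Otherwise $\Phi$ is tight and has index zero. By (3.4), no vertex of $\Phi$ is a $\Phi$-solution. Any other point $x\in\partial\Phi$ lies in $X$ and has $P(x)=J_\Phi$. If it were a $\Phi$-solution, it would be a solution in $X$. It would then be critical and hence marked, which Step 1 excludes. Thus $e(G_\Phi|_{\partial\Phi})=\operatorname{ind}\Phi=0$, and Lemma 2.4 applies again.

We obtain $G\in\mathcal C$ with $X\cap S(G)=\emptyset$. □

The proof of (b) is constructive. Once a tie tree is known, one evaluates $G$ at its junctions, selects a dominant member, and solves one ordinary quasivariational inequality on that member.

**Corollary 3.3** *Assume* (R).

(i) *Distinct tie trees have disjoint unions. These unions are exactly the minimal sets that meet $S(G)$ for every $G\in\mathcal C$.*

(ii) *If $S(G)\neq\emptyset$ for every $G\in\mathcal C$, then $S$ has a selection with nonempty compact values that is upper semicontinuous everywhere and continuous at each point of a residual subset of $\mathcal C$.*

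(iii) *Let $G_\lambda\in\mathcal C$ depend continuously on a parameter $\lambda$. Let the leading criteria depend on $\lambda$ in any way that preserves one tie tree. Then the solution map in $\lambda$ has a closed, upper semicontinuous selection with nonempty compact values.*

*Proof* For (i), members of two tie trees that share a nonvertex point coincide, by (T1). Suppose the two unions share a vertex $v$. If $P(v)=I(v)$, both trees consist of $v$ alone. Otherwise, (T1) shows that both trees contain the same edges through $v$, namely those with index sets $I(v)\setminus\{j\}$ for $j\in I(v)\setminus P(v)$. They therefore have the same members through $v$. By connectedness, two tie trees that meet are equal. Theorem 3.2 gives the rest of (i).

For (ii), apply Fort's theorem [17] to $\Sigma$. It states that an upper semicontinuous map from a complete metric space to the nonempty compact subsets of a metric space is continuous at each point of a residual set.

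For (iii), use $\lambda\mapsto\Sigma(G_\lambda)$, noting that $\Sigma$ depends on the leading criteria only through the tree. □

**Remark 3.4** The full map $S$ has closed graph if and only if $S_0$ is closed and $P$ is locally constant on it. Sufficiency follows from Lemma 2.2(ii). For necessity, let $x_n\in S_0$ tend to $x$. Closedness of $S(0)$ gives $x\in S_0$. If $j\in P(x_n)$ for infinitely many $n$, closedness of $S(-a_j)$ gives $j\in P(x)$. Now apply Lemma 2.2(iii).

At a junction, $P$ is strictly smaller than at the nearby points of the tree. By Lemma 2.2(i), $Z$ is not lower semicontinuous there. A tie tree with two or more members thus violates the hypothesis on $Z$ in [11].

In the following examples, $k=1$.

**Example 3.5** (Lower semicontinuity of $Z$ is not needed) Let $K=[0,1]^2$ and $F_1(x)=(x_2,x_1)$. Then $S_0$ is the union of the two edges through the origin. Away from the origin, $Z(x)$ is the edge containing $x$, while $Z(0)=K$. The two edges form a tie tree, so every continuous $G$ gives a solution. The full solution map is not closed. For $G_t(x)=(x_1-t,-1)$, we have $(t,0)\in S(G_t)$ when $0<t<1$, but $0\notin S(G_0)$.

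**Example 3.6** (The absence of cycles is needed) On the same square, let $F_1$ be the gradient of $x_1(1-x_1)x_2(1-x_2)$. Then $S_0$ consists of the boundary and the center. The four edges satisfy (T1), but they form a cycle. For $G(x)=(x_2-\frac13,\frac12-x_1)$, each boundary point has an improving tied deviation in the counterclockwise direction. Also $G\neq0$ at the center. Hence $S(G)=\emptyset$.

**Example 3.7** (The index condition is needed) Let $d=1$, $K(x)=[x^2+x-1,\infty)$ and $F_1=0$. Then (R) holds, and the single face $E=[-1,1]$ satisfies (T1) and (T2). Its index is zero, and $G=-1$ has no solution.

**Example 3.8** (Polyhedrality is needed) Let $K=\operatorname{conv}\{(\zeta,\zeta^2):|\zeta|=1\}\subset\mathbb C^2$ and $F_1(u,v)=(u,-v)$. At $(\zeta,\zeta^2)$, the deviation to $(-\zeta,\zeta^2)$ is improving. Thus $S_0$ contains no extreme point, and hence no face, of $K$. However, $(0,\zeta^2)\in S_0$, and its tie set is the segment with endpoints $(\pm\zeta,\zeta^2)$. For every continuous $G$, the odd function $\zeta\mapsto\langle G(0,\zeta^2),(\zeta,0)\rangle$ has a zero on the circle. This zero gives a solution.

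## 4 Lower semicontinuity

We say that $S$ is *lower semicontinuous at* $(\bar G,\bar x)$, where $\bar x\in S(\bar G)$, if each neighborhood of $\bar x$ meets $S(G)$ for all $G$ close enough to $\bar G$. We first explain why only the last criterion is perturbed. If the preceding criterion is also perturbed freely, the only persistent solutions are those without ties.

**Proposition 4.1** *Assume* (R)*. A solution $\bar x\in S(\bar G)$ is a point of lower semicontinuity with respect to the pair $(F_k,G)\in\mathcal C^2$ if and only if $Z(\bar x)=\{\bar x\}$, that is, $\bar x$ is a vertex and $P(\bar x)=I(\bar x)$.*

*Proof* Such a vertex remains a solution, because a small change in the last entry of a lexicographically positive vector keeps it positive.

Suppose $\bar x$ is not such a vertex. Take a neighborhood $U$ containing no vertex other than possibly $\bar x$. If $\bar x$ is a vertex, subtract from $F_k$ a small positive multiple of $a_j$, for some $j\in I(\bar x)\setminus P(\bar x)$. This removes $\bar x$ from $S_0$, and it stays removed under sufficiently small further changes of $F_k$.

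Next approximate $F_k$ by a smooth map and add a small generic constant. By Sard's theorem, its critical points in each $\Phi^\circ$ are then isolated. Hence $S_0\cap U$ is countable and contains no vertex. At each of its points, the constants $w$ that make the point critical for $\bar G+w$ form a proper affine subspace. Arbitrarily small $w$ avoid all these subspaces, and for such $w$ there is no solution in $U$. □

From now on the leading criteria are fixed. Let $\bar x$ be an isolated point of $S(\bar G)$, with multipliers $\bar\nu_j$. Put

$$B=P(\bar x)\cup\{j:\bar\nu_j>0\},$$

and let $\Phi_B$ be the face through $\bar x$ with index set $B$.

For $x\in S_0$ near $\bar x$, we have $P(\bar x)\subseteq P(x)$. For $G$ near $\bar G$, the multipliers at critical points near $\bar x$ are close to $\bar\nu$. Hence there are a box $\Omega_0$ and an $\varepsilon_0>0$ such that, for $\|G-\bar G\|\le\varepsilon_0$, a point $x\in\Omega_0$ lies in $S(G)$ if and only if

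$$x\in S_0\cap\Phi_B,\quad x\text{ is critical for }G,\quad\nu_j\ge0\ \text{ for all }j\notin P(x)\cup B.\tag{4.1}$$

Call a face $\Phi$ with $\bar x\in\Phi\subseteq\Phi_B$ *sealed* if all $x\in\Phi\setminus\{\bar x\}$ near $\bar x$ satisfy

$$x\in S_0\quad\text{and}\quad J_\Phi\subseteq P(x)\cup B.$$

If $\bar x$ is a vertex, then $\{\bar x\}$ is sealed. As in (3.1), the inclusion is in fact an equality. Shrink $\Omega_0$ so that $S(\bar G)\cap\Omega_0=\{\bar x\}$ and, for every sealed $\Phi$,

$$x\in S_0\ \text{ and }\ P(x)\cup B=J_\Phi\qquad\text{for all }x\in(\Phi\cap\Omega_0)\setminus\{\bar x\}.\tag{4.2}$$

At these points, (4.1) says exactly that $x$ is a $\Phi$-solution. In particular, $\bar x$ is an isolated $\Phi$-solution of $\bar G$, so its local index is defined.

**Theorem 4.2** *Assume* (R)*, and let $\bar x$ be an isolated point of $S(\bar G)$. Let $\mathcal E$ be the set of sealed faces with $\operatorname{ind}(\Phi,\bar G,\bar x)\ne0$. Then $S$ is lower semicontinuous at $(\bar G,\bar x)$ if and only if*

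$$\mathcal E\ne\emptyset\quad\text{and}\quad\bigcap_{\Phi\in\mathcal E}J_\Phi=B.\tag{4.3}$$

*Proof* Assume (4.3), and let $U\subseteq\Omega_0$ be a neighborhood of $\bar x$. By Lemma 2.7(ii), every $G$ close to $\bar G$ has a $\Phi$-solution in $U$ for each $\Phi\in\mathcal E$. Choose $\Phi\in\mathcal E$ maximizing $\operatorname{dist}(G(\bar x),N_\Phi(\bar x))$, and let $x\in U$ be a $\Phi$-solution. If $x\ne\bar x$, then $x\in S(G)$ by (4.2). If $x=\bar x$, all these distances vanish. Then (4.3) gives $\nu_j\geq0$ for all $j\notin B$, so $\bar x\in S(G)$ by (4.1).

Conversely, suppose (4.3) fails. Given $0<\varepsilon\le\varepsilon_0$, we construct $G$ with $\|G-\bar G\|\le\varepsilon$ and $S(G)\cap\Omega_0=\emptyset$.

Since $\bar\nu_j=0$ for $j\notin B$, we have $\bar G_{\Phi_B}(\bar x)=0$. Choose a box $\Omega\subseteq\Omega_0$, with frontier $\Gamma$, such that $|\bar G_{\Phi_B}|\le\varepsilon/2$ on $\Phi_B\cap\Omega$. We first build a map $G'$ on $\Phi_B\cap\Omega$, equal to $\bar G$ on $\Phi_B\cap\Gamma$, for which no point satisfies (4.1).

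Consider a face $\Phi$ with $\bar x\in\Phi\subseteq\Phi_B$ that is not sealed. The points $p\in\Phi$ with $p\notin S_0$ or $J_\Phi\not\subseteq P(p)\cup B$ accumulate at $\bar x$. Mark one such point $p_\Phi\in\Omega\setminus(\Gamma\cup\{\bar x\})$, using different points for different faces, and set

$$G'(p_\Phi)=-\sum_{j\in J_\Phi}a_j(p_\Phi).$$

If $\mathcal E\ne\emptyset$, also mark $\bar x$, and set

$$G'(\bar x)=-\sum_{j\in L}a_j(\bar x),\qquad L=\bigcap_{\Phi\in\mathcal E}J_\Phi\supsetneq B.$$

If $\bar x$ is a vertex, then $\{\bar x\}\in\mathcal E$, so $\bar x$ is marked. No marked point satisfies (4.1).

By induction on dimension, we extend $G'$ over the regions $M=\Phi\cap\Omega$, for $\bar x\in\Phi\subseteq\Phi_B$, so that all critical points off $\Gamma$ are marked. If $\Phi$ is not sealed, then $G'_\Phi(p_\Phi)=0$. If $\Phi\in\mathcal E$, then $G'_\Phi(\bar x)=0$. In both cases Lemma 2.4 applies.

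It remains to treat a sealed face $\Phi$ of local index zero. By (4.2) and the induction hypothesis, $G'$ has no $\Phi$-solution in $\partial M\setminus\{\bar x\}$. Suppose $\bar x\in\partial M$. If $\mathcal E=\emptyset$, then $\bar x$ is unmarked and so is not critical. If $\mathcal E\neq\emptyset$, then (4.2) shows that each $\Psi\in\mathcal E$ meets $\Phi$ within $\Omega_0$ only at $\bar x$. As in (3.2), this gives $\emptyset\ne I(\bar x)\setminus J_\Phi\subseteq L$. In either case $\bar x$ is not a $\Phi$-solution. The Euler number on $\partial M$ thus equals the local index, which is zero, and Lemma 2.4 applies. This completes the construction of $G'$.

Condition (4.1) depends on $G$ only through $G_{\Phi_B}(x)$, and it is unchanged when this vector is multiplied by a positive number. On $\Phi_B\cap\Omega$, put

$$D=\frac{G'_{\Phi_B}}{\max\{1,\,2|G'_{\Phi_B}|/\varepsilon\}}-\bar G_{\Phi_B}.$$

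Then $|D|\le\varepsilon$, and $D=0$ on $\Phi_B\cap\Gamma$. Extend $D$ continuously to $E$, with the same bound and with $D=0$ outside $\Omega\setminus\Gamma$. For $G=\bar G+D$, no point of $\Omega\setminus\Gamma$ satisfies (4.1). On the rest of $\Omega_0$, we have $G=\bar G$, which has no solution there. Hence $S(G)\cap\Omega_0=\emptyset$. □

**Example 4.3** (The last criterion decides persistence) In Example 3.5, take $\bar G(x)=(x_1,\sigma x_2)$ with $\sigma=\pm1$. The origin is an isolated solution, and $B=\emptyset$. The sealed faces are the origin and the two edges through it. For $\sigma=1$, both edges have nonzero local index. Then $S$ is lower semicontinuous at $(\bar G,0)$, although every deviation from the origin is tied under $F_1$. For $\sigma=-1$, the vertical edge has local index zero, and (4.3) fails. Indeed, $G(x)=(x_1,-x_2-t)$ has no solution near the origin for $t>0$.

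## 5 Finite lexicographic games

Consider a game with $r\ge2$ players, finite strategy sets $A_i$, and costs in $\mathbb R^k$. Each player minimizes expected cost lexicographically.

A *tie-breaking extension* replaces each $A_i$ by $A_i\times L_i$, where $L_i$ is a nonempty finite set of labels. The first $k$ costs ignore the labels. An arbitrary real cost, depending on the new strategy profile, is appended for each player. Labels represent ways of carrying out a strategy that only the last criterion distinguishes.

A *strict block* is a nonempty product $T=\prod_iT_i\subseteq\prod_iA_i$ such that, at every profile in $T$, the pure best replies of each player $i$ are exactly the elements of $T_i$. A strict block is determined by any one of its profiles. Its existence can therefore be tested in time polynomial in the size of the normal form.

**Theorem 5.1** *Every tie-breaking extension of the game has a mixed Nash equilibrium if and only if the game has a strict block.*

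*Proof* Let $T$ be a strict block. At every mixed profile supported in $T$, the pure best replies of player $i$ are again the elements of $T_i$. So any Nash equilibrium of the appended costs, restricted to $\prod_i(T_i\times L_i)$, is an equilibrium of the extension.

Suppose there is no strict block. Identify the mixed strategies of player $i$ with a full-dimensional simplex $\Delta_i\subset\mathbb R^{d_i}$ whose vertex set is $A_i$. Then $K=\prod_i\Delta_i\subset\mathbb R^d$ is a simple polytope, and $d\ge1$. Let $F_l$ collect the gradients of the players' $l$th expected costs in their own strategies. Then $S_0$ is the equilibrium set, and $Z(x)$ is the product of the faces spanned by the best replies.

Each face $\Phi$ of $K$ has a vertex $v_\Phi$ such that

$$v_\Phi\notin S_0\quad\text{or}\quad J_\Phi\not\subseteq P(v_\Phi).\tag{5.1}$$

Otherwise, all its vertices $v$ would be equilibria with $Z(v)\subseteq\Phi$, and they would form a strict block.

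Put $\mathbb I=[-1,1]^d$ and $\mathcal N=\{(x,w)\in K\times\mathbb I:x\in S(w)\}$, where $w$ is read as a constant last criterion.

*Step 1. There is a continuous $H:K\times\mathbb I\to\mathbb R^d$ that has no zero on the closure of $\mathcal N$ and satisfies $H(x,w)=w$ for $w\in\partial\mathbb I$.*

For faces $\Psi\subseteq\Phi$, define the $d$-dimensional polytope

$$c(\Psi,\Phi)=\Psi\times\Bigl\{\sum_{j\in J_\Psi}\nu_ja_j\in\mathbb I:\ \nu_j\le0\text{ on }J_\Phi,\ \nu_j\ge0\text{ on }J_\Psi\setminus J_\Phi\Bigr\}.$$

By (R), these cells and their faces form a polyhedral complex. It contains $\mathcal N$. By (5.1), the relative interiors of the cells $c(\{v_\Phi\},\Phi)$ miss $\mathcal N$. Delete these interiors, and call the remaining compact complex $C$.

Let $j\in J_\Psi\setminus J_\Phi$, and let $\Psi',\Phi'$ be the faces with index sets $J_\Psi\setminus\{j\}$ and $J_\Phi\cup\{j\}$. The facet $\{\nu_j=0\}$ of $c(\Psi,\Phi)$ lies in exactly three of the original $d$-cells:

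$$c(\Psi,\Phi),\qquad c(\Psi',\Phi),\qquad c(\Psi,\Phi').$$

Distinct triples $(\Psi,\Phi,j)$ give distinct facets, and their relative interiors miss $K\times\partial\mathbb I$.

We collapse all $d$-cells of $C$, taking the faces $\Phi$ in order of increasing dimension. When $\Phi$ is reached, the cells $c(\Psi,\Phi')$ are already gone. So if one of $c(\Psi,\Phi)$ and $c(\Psi',\Phi)$ is gone, the other can be collapsed through their common facet. The cell $c(\{v_\Phi\},\Phi)$ is gone from the start, and the faces of $\Phi$ are connected by steps between $\Psi$ and $\Psi'$. Thus all cells $c(\Psi,\Phi)$ can be removed.

It follows that $C$ retracts onto a subcomplex of dimension less than $d$ that contains the subcomplex $C_0=C\cap(K\times\partial\mathbb I)$. Since $\partial\mathbb I$ is a $(d-1)$-sphere, the projection $C_0\to\partial\mathbb I$ extends over that subcomplex, and hence over $C$. Define $H$ by this extension on $C$ and by $w$ on $K\times\partial\mathbb I$. Extend it to $K\times\mathbb I$ by Tietze's theorem.

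*Step 2. An extension without equilibrium.*

Write $K\times\mathbb I=\prod_iU_i$, where $U_i=\Delta_i\times[-1,1]^{d_i}$. Let $R(x,w)=(w,H(x,w))$, and let $R_i$ be its block of coordinates corresponding to $U_i$.

Fix $\delta>0$. Player $i$ chooses $u_i=(s_i,\beta_i)\in A_i\times\{-1,1\}^{d_i}$. The player also announces a point $\xi_{i+1}$ from a finite $\delta$-net in $U_{i+1}$, with indices taken modulo $r$. Both $\beta_i$ and $\xi_{i+1}$ are labels. With $\xi=(\xi_1,\dots,\xi_r)$, the appended cost of player $i$ is

$$|\xi_{i+1}-u_{i+1}|^2+\delta^2\langle R_i(\xi),u_i\rangle.$$

Suppose these extensions have equilibria along a sequence $\delta\to0$. Let $\bar u=(x,w)$ be the expectation of $u$ in such an equilibrium. Then $x\in S_0$, and every pure strategy in use is a lexicographic best reply.

Changing only an announcement does not affect the leading costs. The expected squared distance equals $|\xi_{i+1}-\bar u_{i+1}|^2$ plus a constant. Comparison with the nearest net point therefore gives $|\xi_{i+1}-\bar u_{i+1}|=O(\delta)$ for every announcement in use. Hence $R(\xi)-R(\bar u)\to0$ uniformly over the profiles in use.

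Next change only $u_i$. There are numbers $\eta_\delta\to0$ such that

$$\langle R_i(\bar u),u_i'-u_i\rangle\ge-\eta_\delta\tag{5.2}$$

whenever $u_i$ is in use and the first component of $u_i'$ is a best reply to $x$ for the leading costs.

Varying only $s_i$ in (5.2) shows that the values $\langle w_i,s_i\rangle$ on the support of $x_i$ exceed the minimum over these best replies by at most $\eta_\delta$. An affine function on a simplex can take arbitrary values at the vertices. We can therefore lower those values to the minimum by changing $w$ by $O(\eta_\delta)$. This gives $w'$ with $x\in S(w')$. Rescaling $w'$ into $\mathbb I$ shows that $\operatorname{dist}((x,w),\mathcal N)\to0$.

Varying only $\beta_i$ in (5.2), averaging, and summing over the players gives

$$\langle H(x,w),\beta-w\rangle\ge-r\eta_\delta\quad\text{for all }\beta\in\mathbb I.$$

A cluster point $(x^*,w^*)$ thus lies in the closure of $\mathcal N$ and satisfies $\langle H(x^*,w^*),\beta-w^*\rangle\ge0$ for all $\beta\in\mathbb I$. If $w^*\in\partial\mathbb I$, then $\beta=0$ gives $-|w^*|^2\ge0$, which is false. If $w^*$ is interior, then $H(x^*,w^*)=0$, contrary to Step 1. So the extension has no equilibrium for all small $\delta$. □

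**Example 5.2** (The labels are needed) Two players choose from $\{0,1\}$, and both have cost $s_1s_2$. In mixed strategies this is Example 3.5. By Theorem 3.2, an equilibrium exists for any appended costs on the original strategy sets. The game has no strict block, so by Theorem 5.1 some extension with labels has no equilibrium.

## 6 Conclusion

For lexicographic quasivariational inequalities satisfying (R), solvability for every continuous last criterion is equivalent to the existence of an upper semicontinuous selection, and both are decided by tie trees. At an isolated solution, lower semicontinuity in the last criterion is decided by the local indices of the sealed faces. For finite games with duplicated strategies, the corresponding existence condition is a strict block.

We have not characterized lower semicontinuity at nonisolated solutions. The case of nonsimple polytopes also remains open, as does the exact condition for finite games when no strategies are duplicated.
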